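# On Exact Reconstruction of State and Attacks for Generic Nonlinear Systems with a Private Dither

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time nonlinear systems with $n_u$ linearly independent additive actuators and $n_y$ sensors, of which an attacker controls $q_1<n_u$ and $q_2$, respectively. The controller adds an arbitrarily small random dither to its commands. The attacker knows the model and the whole past, reads the channels it controls, and may change them at every step, but it does not see the current values on the other channels. For every locally Lipschitz dynamics and almost every smooth output map, we prove that noise-free data determine the state and the attacks, with probability one and after a finite transient, if $q_1+q_2<\min\{n_u,n_y\}$ or $q_1+2q_2<n_y$. In particular, most of the sensors may be attacked. The count is sharp: when both inequalities fail, there is an open set of systems on which no controller and estimator achieve exact reconstruction. On bounded sets, the state estimate is robust to small noise with high probability. We also give an explicit sufficient condition for analytic systems with linear sensors, when the dither stays private for two steps.

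## I. Introduction

In a networked control system, an intruder who takes over some communication channels can alter both the commands that reach the plant and the measurements that leave it. The usual protection is redundancy, so a basic design question is how many sensors are needed to recover the state and the injected signals. The established answers require a majority of honest sensors. We show that nonlinearity can remove this requirement.

In [1], it is shown that generic linear systems tolerate attacks on fewer than $n_y/2$ channels. In [2], reconstruction for linear systems is proved to be equivalent to strong observability with $2q_1$ unknown inputs and $2q_2$ sensors removed. In [3], a nonlinear estimator is given for sensor attacks with $q_2<n_y/2$. In [4], which is our starting point, Yang, Murguia, Lv, Nešić and Huang treat nonlinear systems under joint actuator and sensor attacks. They assume that a bank of unknown input observers (UIOs) exists and that $q_2<n_y/2$, and they obtain asymptotic estimates. A recent survey is [5].

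Active defenses use secret randomness. Watermarking [6], [7] adds a private signal to the input in order to detect attacks; see [8] for replay attacks on nonlinear plants. Moving target defenses [9], [10] vary the plant itself, and the scheme of [9] identifies attacked sensors beyond the one-half bound. It requires a secret seed shared with the plant and an attacker who cannot read the true outputs. Relaxing the latter assumption is left open there.

Here, the plant is the fixed, public model of [4]. We use the private input of watermarking, with no shared secret. The attacker reads the channels it controls and learns all other signals one step later. For $q_1<n_u$, define
$$
n_y^*=\begin{cases}q_1+q_2+1,& q_1+q_2<n_u,\\ q_1+2q_2+1,& q_1+q_2\ge n_u.\end{cases}\tag{1}
$$
If $n_y\ge n_y^*$, then for almost every output map the last $n+1$ noise-free samples determine the current state $x\in\mathbb R^n$ with probability one (Theorem 1). If $n_y<n_y^*$, exact reconstruction is impossible on an open set of systems, whatever the controller and the delay (Theorem 2). For instance, ten actuators and ten sensors generically withstand an attack on one actuator and eight sensors. A linear plant needs at least eighteen sensors for this, with or without a dither (Proposition 1).

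The idea is the following. To make a false state $x+e$ plausible, the attacker must inject $h_i(x+e)-h_i(x)$ into some sensors, where $h$ is the output map. For linear $h$, this needs no knowledge of $x$. For nonlinear $h$, it depends on a coordinate of the dither that the attacker's readings do not reveal. We show that each step therefore removes one dimension from the set of false states that explain the data, even though the attacker steers the plant and false explanations may be chosen with hindsight. The jump in (1) occurs when the attacker reads enough channels to solve for the dither.

Using nonlinearity to expose additive tampering is the principle of algebraic manipulation detection codes [11]. That a limited view can turn errors into erasures is known in network coding [12]. In those works the code is designed, whereas here it is a plant with an unknown state and corrupted inputs. Our notion of genericity follows [13], and the count $n+1$ parallels the probabilistic embedding theorem of [14].

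Section II gives the estimator, the converse, and a class of systems with linear sensors. Section III treats isolation and mitigation of attacks. Section IV concludes.

*Notations:* For an index set $J$, we write $v_J$, $h_J$, $C_J$ for the selected entries or rows, and $B_J$ for the selected columns $b_j$ of $B$. A vector is $q$-sparse if it has at most $q$ nonzero entries. Smooth means $C^\infty$. We denote Hausdorff measure by $\mathcal H^i$, so that $\mathcal H^0$ is counting measure. We use three standard facts.

- **(F1)** Let $\Phi(\theta,p)\in\mathbb R^a$ be smooth, with $\dim p<a$. For almost every $\theta$, there is no $p$ at which $\Phi=0$ and the full derivative $D\Phi$ is onto. Indeed, such pairs form a manifold of dimension less than $\dim\theta$.
- **(F2)** Lipschitz maps preserve $\mathcal H^i$-null sets. If $S\subset\mathbb R\times\mathbb R^n$ is $\mathcal H^{i+1}$-null, then $\{e:(s,e)\in S\}$ is $\mathcal H^i$-null for almost every $s$ [15, 2.10.25].
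- **(F3)** If nonnegative upper semicontinuous (u.s.c.) functions on a compact space decrease pointwise, their maxima converge to the maximum of the limit.

## II. Estimation

We study the system
$$
x^+=f(x)+B(u+a_u)+d,\qquad y=h(x)+a_y+m,\tag{2}
$$
with state $x\in\mathbb R^n$, command $u\in\mathbb R^{n_u}$, output $y\in\mathbb R^{n_y}$, and attacks $a_u,a_y$ of arbitrary size. The map $f$ is locally Lipschitz, $h$ is smooth, and $B$ has full column rank. The noises $d,m$ are zero except in Theorem 1(b). Throughout, $q_1<n_u$ and $q_2\le n_y$.

Let $(\mathcal F_k)$ be a filtration for which $x(k)$, $y(k)$, $a_y(k)$, $u(k-1)$, $a_u(k-1)$, $d(k)$ and $m(k+1)$ are $\mathcal F_k$-measurable. It also contains any random choices of the attacker.

**Assumption 1.** *The command is $u(k)=\bar u(k)+\nu(k)$, where $\bar u(k)$ is $\mathcal F_k$-measurable, and $\nu(k)$ is independent of $\mathcal F_k$ and uniform on $[-\rho_k,\rho_k]^{n_u}$. The amplitudes $\rho_k>0$ are deterministic.*

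**Assumption 2.** *There are $\mathcal F_k$-measurable sets $W_u(k)$ of $q_1$ actuators and $W_y(k)$ of $q_2$ sensors that contain the supports of $a_u(k)$ and $a_y(k+1)$, respectively. The signal $a_u(k)$ is measurable with respect to $\mathcal F_k$ and $u_{W_u(k)}(k)$. The signal $a_y(k+1)$ is measurable with respect to $\mathcal F_k$ and*
$$
o(k):=\big(W_u(k),\,W_y(k),\,u_{W_u(k)}(k),\,h_{W_y(k)}(x(k+1))\big).
$$

Thus the nominal controller is arbitrary, and the attacker knows $x(k)$ exactly when step $k$ begins. The estimator knows the model, $q_1$, $q_2$, $u$ and $y$.

### A. Nonlinear Output Maps

Fix a smooth $h_0:\mathbb R^n\to\mathbb R^{n_y}$, a smooth positive function $\omega$ (such as $1$ or $e^{-|x|^2}$), and an integer $D\ge 4n+3$. Let
$$
h_\theta=h_0+\omega P_\theta,
$$
where $P_\theta$ is the polynomial map of degree at most $D$ with coefficient vector $\theta$. "Almost every output map" refers to Lebesgue-almost every $\theta$, for each choice of $h_0$.

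Put $N=2n+1$. By varying $\theta$, we can prescribe the Taylor polynomials of order $N$ (the $N$-jets) of $h_\theta$ at any two points $x\ne x'$. To see this, take an affine function $t$ with $t(x)=0$ and $t(x')=1$. The functions $\omega t^{N+1}g$ with $\deg g\le N$ have zero $N$-jet at $x$ and arbitrary $N$-jet at $x'$. The roles of the two points can then be exchanged.

Call $x$ *regular* if all minors of $Dh(x)B$, of every size, are nonzero. Call a smooth map $F(p,w)$ *nowhere flat in $w$* on an open set $O$ if, for every smooth curve $w(\tau)$ with $(p,w(0))\in O$ and $\dot w(0)\neq0$, some derivative of positive order of $F(p,w(\tau))$ is nonzero at $\tau=0$.

Take sensor sets $V,J$ and actuator sets $Q,W$ with $|Q|=|V|+1$ and $|J|=|W|+1$. They may overlap. For $p=(\xi,\zeta)\in\mathbb R^{2n}$ and $w=(v,\alpha)\in\mathbb R^Q\times\mathbb R^W$, define
$$
F(p,w)=\begin{pmatrix}h_V(x)\\ h_J(x+e)-h_J(x)\end{pmatrix},\qquad x=\xi+B_Qv,\quad e=\zeta+B_W\alpha.\tag{3}
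$$
The first block will be what the attacker reads, and the second what it must inject.

**Lemma 1.** *For almost every $\theta$, the map $h=h_\theta$ has the following properties.*

*(i) Every line parallel to a column of $B$ contains at most countably many points that are not regular.*

*(ii) Every map (3) is nowhere flat in $w$ on the set where $x$ is regular and $e\ne0$.*

***Proof:*** (i) Fix a column $b_j$ and a minor $\mu$ of $Dh\,B$. Choose an entry $(i,l)$ of its submatrix and let $\mu'$ be the cofactor, with $\mu'=1$ for a minor of size one. Set
$$
\Phi(\theta,x)=\big(\partial_{b_j}^a\mu(x)\big)_{a=0}^n\in\mathbb R^{n+1}.
$$
We claim that $D\Phi$ is onto wherever $\mu'(x)\neq0$. Take affine coordinates $t_1,\dots,t_n$ centered at $x$ whose first $n_u$ directions are the columns of $B$. Given a polynomial $g$ of degree at most $n$, change the $(n+1)$-jet of $h_i$ at $x$ by $t_l\,g(t_j)$ if $l\ne j$, and by $\int_0^{t_j}g$ if $l=j$. Along $x+\tau b_j$, and up to order $n$, this changes only the entry $(i,l)$, by $g(\tau)$. Hence $\mu$ changes by $\mu'g$, whose $n$-jet is arbitrary. This proves the claim.

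By (F1), for almost every $\theta$, every zero of $\mu$ with $\mu'\neq0$ is isolated on its line. Induction on the size of the minor gives (i).

(ii) Fix the index sets and put $\ell=\dim w=|V|+|J|$. Suppose that $F$ is flat along a curve as in the definition. After reparametrization, one coordinate of $w(\tau)-w(0)$ equals $\tau$. There are finitely many choices of this coordinate, and we fix one.

Write $x'(\tau)=x(\tau)+e(\tau)$. Regard as free parameters the points $x(0),x'(0)$ and the Taylor coefficients of orders $1,\dots,N$ of the other $\ell-1$ coordinates of $w$. Their number is
$$
2n+N(\ell-1)<N\ell.
$$
Let $\Phi\in\mathbb R^{N\ell}$ collect the Taylor coefficients of orders $1,\dots,N$ of $F$ along the curve. It is a smooth function of $\theta$ and these parameters. By (F1), it suffices to show that $D\Phi$ is onto at every zero with $x(0)$ regular and $x'(0)\ne x(0)$.

First, $\dot x'(0)\ne0$ at such a zero. Otherwise $\dot x(0)=-B_W\dot\alpha(0)$, and the first-order terms of the second block give
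$$
Dh_J(x(0))B_W\dot\alpha(0)=0.
$$
Regularity yields $\dot\alpha(0)=0$. Then $B_Q\dot v(0)=0$, which contradicts $\dot w(0)\ne0$.

Now vary $\theta$ with the $N$-jet at $x(0)$ held fixed. The first block of $\Phi$ does not change. The second block changes arbitrarily, because the jet at $x'(0)$ is free and $\dot x'(0)\ne0$.

It remains to vary the first block. Choose $Q'\subset Q$ with $|Q'|=|V|$ that avoids the normalized coordinate. The derivative of the first block with respect to the Taylor coefficients of $v_{Q'}$ is block triangular. Its diagonal blocks equal $Dh_V(x(0))B_{Q'}$, which is invertible. Thus $D\Phi$ is onto. ∎

**Lemma 2.** *If $F$ is nowhere flat in $w$ on $O$, each level set $Z=\{F=c\}\cap O$ is covered by countably many graphs of smooth maps $p\mapsto w$ defined on open sets.*

***Proof:*** Let $\mathcal M\subset O$ be a submanifold on which $(p,w)\mapsto p$ is a submersion with fibers of dimension $i$. We prove the assertion for $Z\cap\mathcal M$ by induction on $i$, and then take $\mathcal M=O$. For $i=0$, the manifold is locally a graph.

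For $i>0$, cover $\mathcal M$ by countably many charts with coordinates $(p,\tau_1,\dots,\tau_i)$. Apply the hypothesis to the $\tau_1$-curves. Each point of $Z$ in a chart then belongs to one of the countably many sets
$$
\{g=0,\ \partial_{\tau_1}g\ne0\},\qquad g=\partial_{\tau_1}^a(F_l-c_l),\quad a\ge0.
$$
Each of these is a submanifold of the same kind, with fibers of dimension $i-1$. ∎

The next lemma converts this geometry into a probability bound that holds for all attack strategies. Let $E\subset\mathbb R^n$ be a closed ball, $I$ a compact interval, and $\Lambda$ a compact metric space. A *test* is a family of compact sets
$$
R_\varepsilon\subset\Lambda\times I\times E\times E,\qquad 0\le\varepsilon\le1,
$$
nondecreasing in $\varepsilon$, with $R_0=\bigcap_{\varepsilon>0}R_\varepsilon$. It is *thin* if, for each $\lambda$, the solutions of $(\lambda,s,e,e^+)\in R_0$ are covered by countably many graphs of Lipschitz maps $e\mapsto(s,e^+)$ defined on subsets of $E$.

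Let events $\Omega_l$, and variables $(\lambda_l,s_l)\in\Lambda\times I$ defined on them, be adapted to a filtration $(\mathcal G_l)$. We say that $s_l$ is *hidden with constant $M$* if, almost surely, the conditional law given $\mathcal G_{l-1}$ satisfies
$$
\mathbb E\big[1_{\Omega_l}\Psi(\lambda_l,s_l)\mid\mathcal G_{l-1}\big]\le M\sup_{\lambda}\int_I\Psi(\lambda,s)\,ds\tag{4}
$$
for all bounded Borel $\Psi\ge0$.

**Lemma 3.** *Let $R^1,\dots,R^T$ be thin tests, and let $X\subset E$ be compact with $\mathcal H^T(X)=0$. There is a function $\gamma$, depending only on the tests and $X$, with $\gamma(\varepsilon)\downarrow\gamma(0)=0$ as $\varepsilon\downarrow0$, such that the following holds. If $s_1,\dots,s_T$ are hidden with constant $M$, then the probability that all $\Omega_l$ occur and there is a chain $e_0,\dots,e_T\in E$ with*
$$
\operatorname{dist}(e_0,X)\le\varepsilon,\qquad(\lambda_l,s_l,e_{l-1},e_l)\in R^l_\varepsilon\quad(1\le l\le T)
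$$
*is at most $M^T\gamma(\varepsilon)$.*

***Proof:*** Let $\Psi_T^\varepsilon$ be the indicator of the compact set of tuples $(\lambda_1,s_1,\dots,\lambda_T,s_T)$ that admit such a chain. Define
$$
\Psi_{l-1}^\varepsilon=\max_{\lambda_l\in\Lambda}\int_I\Psi_l^\varepsilon\,ds_l,\qquad\gamma(\varepsilon)=\Psi_0^\varepsilon.
$$
These functions are bounded and u.s.c., by Fatou's lemma and compactness of $\Lambda$. Applying (4) for $l=T,\dots,1$ gives the probability bound. Compactness of $E^{T+1}$ gives $\Psi_T^\varepsilon\downarrow\Psi_T^0$. Bounded convergence and (F3) then give $\gamma(\varepsilon)\downarrow\gamma(0)$.

It remains to show that $\gamma(0)=0$. Given the first $l$ pairs $(\lambda_i,s_i)$, let $X_l$ be the set of endpoints of chains $e_0,\dots,e_l$ with $\varepsilon=0$. We prove by backward induction that
$$
\mathcal H^{T-l}(X_l)=0\ \Longrightarrow\ \Psi_l^0=0.
$$
For $l=T$, the hypothesis says that $X_T$ is empty. Suppose next that $\mathcal H^{T-l+1}(X_{l-1})=0$, and fix $\lambda_l$. By thinness, the pairs $(s_l,e_l)$ that continue a chain lie in countably many Lipschitz images of subsets of $X_{l-1}$. By (F2), $\mathcal H^{T-l}(X_l)=0$ for almost every $s_l$. Hence $\int_I\Psi_l^0\,ds_l=0$ for every $\lambda_l$, which completes the induction. Finally, $X_0=X$. ∎

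We now define the estimator. Fix a window length $T$ and put $k_l=k-T+l$. A sequence $z_0,\dots,z_T\in\mathbb R^n$ is *$\varepsilon$-consistent at time $k$* if, for $l=1,\dots,T$, there are a $q_1$-sparse $\alpha_l$ and a $q_2$-sparse $\beta_l$ with
$$
|z_l-f(z_{l-1})-B(u(k_{l-1})+\alpha_l)|\le\varepsilon,\qquad|y(k_l)-h(z_l)-\beta_l|\le\varepsilon.\tag{5}
$$
The true trajectory is $\varepsilon$-consistent when $|d|,|m|\le\varepsilon$. The estimate is $\hat x(k)=z_T$ for any such sequence.

**Theorem 1.** *Let $q_1<n_u$, $n_y\ge n_y^*$ and $T=n+1$. For almost every $\theta$, the following hold for system (2) with $h=h_\theta$ and every locally Lipschitz $f$, under Assumptions 1 and 2.*

*(a) If $d=m=0$, then with probability one, for all $k\ge T$, every $0$-consistent sequence has $z_T=x(k)$.*

*(b) For all $r\ge1$ and $\eta,\delta>0$, there is an $\varepsilon>0$, independent of $k\ge T$, the controller, the attack and the noise, with the following property. Suppose that $|d|,|m|\le\varepsilon$ and that the dither amplitudes in the window are at least $1/r$. Consider the event that the states and commands in the window have norm at most $r$, and that some $\varepsilon$-consistent sequence with all $|z_l|\le r$ has $|z_T-x(k)|\ge\eta$. This event has probability at most $\delta$.*

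***Proof:*** Take $\theta$ as in Lemma 1. Part (a) follows from (b) by letting $\delta\to0$ and taking a countable union over $r$, $\eta$ and $k$. We prove (b), with $\varepsilon\le1$. Steps 1–3 concern one transition, from a time $t$ to $t+1$.

Set $V=W_y(t)$ if $q_1+q_2<n_u$, and $V=\emptyset$ otherwise. In both cases, at least $|V|+1$ actuators lie outside $W_u(t)$. Let $Q$ consist of the first $|V|+1$ of them, and let $j=\min Q$.

*Step 1: Nearly irregular states are rare.* Let $\mu_*(x)$ be the least absolute value of a minor of $Dh(x)B$. For $0<\kappa\le1$, put
$$
K_\kappa=\{x:|x|\le r,\ \mu_*(x)\ge\kappa\}.
$$
Condition on $\mathcal F_t$ and on all commands except $u_j(t)$. Then $x(t+1)$ moves on a line parallel to $b_j$, and $u_j(t)$ has density at most $r$. The conditional probability that $|x(t+1)|\le r$ and $x(t+1)\notin K_\kappa$ is therefore at most
$$
r\max_{i}\max_{|\xi|\le r}\operatorname{Leb}\{\tau:|\xi+\tau b_i|\le r,\ \mu_*(\xi+\tau b_i)\le\kappa\}.
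$$
The measure is u.s.c. in $\xi$, and it decreases to zero with $\kappa$ by Lemma 1(i). By (F3), we can fix $\kappa$ so that the bound is at most $\delta/(2T)$.

*Step 2: One coordinate is hidden.* Let $\Omega$ be the event that $|x(t)|,|u(t)|\le r$ and $x(t+1)\in K_\kappa$. Put $L=2+2\max_{|x|\le r}|h(x)|$. Obtain $\bar a$ from $a_y(t+1)$ by clipping its entries to $[-L,L]$ and setting those outside $V$ to zero. Define
$$
s=u_j(t),\qquad\xi=x(t+1)-B_Qu_Q(t),\qquad c=h_V(x(t+1)),
$$
$$
\lambda=\big(V,Q,x(t),a_u(t),\xi,c,\bar a\big).
$$
On $\Omega$, we have $s\in I=[-r,r]$, and $\lambda$ lies in a fixed compact set $\Lambda$. In particular, $a_u(t)$ is bounded there by (2), since $B$ is injective.

Condition on $\mathcal F_t$ and on the commands outside $Q$. By Assumption 2, $a_u(t)$ and $\xi$ are then fixed, and $\lambda=\lambda(c)$ is a measurable function of $c$ alone. The vector $v=u_Q(t)$ has density at most $r^{n_u}$.

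On the set $\{v:\xi+B_Qv\in K_\kappa\}$, the map
$$
v\mapsto(c,s)=\big(h_V(\xi+B_Qv),\,v_j\big)
$$
has Jacobian determinant of modulus at least $\kappa$. Its first and second derivatives are bounded near this set, uniformly in $\xi$. By the inverse function theorem, distinct preimages in this set are at least a fixed distance apart. The set has bounded diameter, so there are at most $M_0$ preimages, with $M_0$ independent of $\xi$. The area formula now bounds the conditional expectation of $1_\Omega\Psi(\lambda,s)$ by
$$
\frac{r^{n_u}M_0}{\kappa}\int_{[-L,L]^V}\int_I\Psi(\lambda(c),s)\,ds\,dc.
$$
Thus (4) holds, with a constant $M$ that does not depend on the strategies.

*Step 3: False explanations must pass a thin test.* Let $E=\{|e|\le2r\}$ and fix a threshold $\eta'>0$. For $\lambda=(V,Q,x,a_u,\xi,c,\bar a)$, put
$$
\zeta=f(x+e)-f(x)-Ba_u.
$$
Declare $(\lambda,s,e,e^+)\in R_\varepsilon$ if there are sets $W,J$ with $|W|=q_1$ and $|J|=q_1+1$, and vectors $v,\alpha$, such that
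$$
\begin{gathered}
x^+:=\xi+B_Qv\in K_\kappa,\qquad v_j=s,\qquad h_V(x^+)=c,\qquad|e^+|\ge\eta',\\
|e^+-\zeta-B_W\alpha|\le2\varepsilon,\qquad|h_J(x^++e^+)-h_J(x^+)-\bar a_J|\le2\varepsilon.
\end{gathered}\tag{6}
$$
These conditions are closed and force $v,\alpha$ to be bounded, so they define a test.

The test is thin. For fixed $\lambda,W,J$ and $\varepsilon=0$, conditions (6) place $((\xi,\zeta),(v,\alpha))$ in the level set $F=(c,\bar a_J)$ of (3), with $x^+$ regular and $e^+\ne0$. By Lemmas 1(ii) and 2, $(v,\alpha)$ is one of countably many smooth functions of $(\xi,\zeta)$. Each is Lipschitz on countably many balls that cover its domain. Moreover, $\zeta$ is Lipschitz in $e\in E$, and $(s,e^+)=(v_j,\zeta+B_W\alpha)$.

Now let $e,e^+$ be the errors, at times $t$ and $t+1$, of an $\varepsilon$-consistent sequence in the ball of radius $r$. Suppose that $\Omega$ occurs and $|e^+|\ge\eta'$. Choose $W$ to contain the support of $\alpha_l$ in (5). Choose $J$ as follows.

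- If $q_1+q_2<n_u$, take $J$ outside the support of $\beta_l$. This is possible because $n_y-q_2\ge q_1+1$.
- Otherwise, take $J$ outside both that support and $W_y(t)$. This is possible because $n_y-2q_2\ge q_1+1$.

Subtracting (2) from (5) gives (6), with $v=u_Q(t)$ and with $(a_y)_J$ in place of $\bar a_J$. The last inequality shows that $|(a_y)_J|\le L$, and the entries of $a_y$ in $J\setminus V$ are zero. Hence $(a_y)_J=\bar a_J$, and the test is passed.

*Step 4: Choice of $\varepsilon$.* We use Lemma 3 with $\mathcal G_l=\mathcal F_{k_l}$. Set $\eta_T=\eta$. For $l=T,\dots,2$, apply the lemma to the single test with threshold $\eta_l$ and to $X=\{0\}$. Choose $\eta_{l-1}\in(0,1]$ so that the resulting bound $M\gamma(\eta_{l-1})$ is at most $\delta/(2T)$.

Then apply the lemma to the $T$ tests with thresholds $\eta_1,\dots,\eta_T$ and to $X=E$, which is $\mathcal H^{n+1}$-null. Choose $0<\varepsilon\le\min_l\eta_l$ so that this bound is also at most $\delta/(2T)$.

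Let $e_l=z_l-x(k_l)$, and suppose that $|e_T|\ge\eta$. Either $|e_l|\ge\eta_l$ for all $l\ge1$, or there is an $l\ge2$ with $|e_{l-1}|<\eta_{l-1}$ and $|e_l|\ge\eta_l$. Outside the $T$ events of Step 1, Step 3 shows that one of the $T$ events just bounded occurs. The total probability is at most $\delta$. ∎

### B. Necessity of the Conditions

First, nonlinearity is essential. The classical indistinguishability argument for linear systems [1], [2] is unaffected by secrecy.

**Proposition 1.** *Let $f(x)=Ax$, $h(x)=Cx$, $q_1\ge1$ and $n_y<2q_2+\min\{2q_1,n_u\}$. There are two attacks, with constant supports and signals fixed in advance, that produce the same outputs for every command sequence, while the difference of the states is unbounded.*

***Proof:*** Take a set $S$ of $\min\{2q_1,n_u\}$ actuators and a set $P$ of $\max\{n_y-2q_2,0\}<|S|$ sensors. Consider $\Delta^+=A\Delta+Ba$, with $\Delta(0)=0$ and $a$ supported in $S$. Impose $C_P\Delta(l)=0$ for $1\le l\le n+1$, and $\Delta(n+1)=0$. These are $(n+1)|P|+n$ linear equations in $(n+1)|S|$ unknowns, so they have a nonzero solution. Since $B$ is injective, concatenating growing multiples of it makes $\Delta$ unbounded.

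Write $a=a_u-a_u'$ and $C\Delta=a_y'-a_y$, with $q_1$-sparse and $q_2$-sparse terms of constant support. The trajectory $x$ under $(a_u,a_y)$ and the trajectory $x-\Delta$ under $(a_u',a_y')$ have the same output. ∎

Second, neither line of (1) can be improved, even by a controller that does not satisfy Assumption 1.

**Theorem 2.** *Let $q_1<n_u$ and $n_y<n_y^*$. Let $A$ be invertible, and let all minors of $CB$ and $CA^{-1}B$ be nonzero. There is an $\varepsilon_0>0$ such that the following holds for all $C^1$ maps $f,h$ with $\sup|Df-A|\le\varepsilon_0$ and $\sup|Dh-C|\le\varepsilon_0$. For any causal, possibly randomized controller and any $k'\ge k$, no estimator recovers $x(k)$ with probability one from the data up to time $k'$ for all initial states and all attacks satisfying Assumption 2. This holds even if the attacked sets are constant.*

***Proof:*** Partition the sensors as follows.

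- Case 1, $q_1+q_2<n_u$: into $P$ and $S$, with $|P|\le q_1$ and $|S|\le q_2$.
- Case 2, $q_1+q_2\ge n_u$: into $P$, $S$ and $S'$, with $|P|\le q_1$ and $|S|,|S'|\le q_2$.

Take a set $W$ of $|P|$ actuators. For small $\varepsilon_0$, two properties hold.

(P1) For every $z$ and all index sets with $|J|=|Q|$, the map $v\mapsto h_J(z+B_Qv)$ is a diffeomorphism of $\mathbb R^{|Q|}$. Indeed, its derivative is uniformly close to the invertible matrix $C_JB_Q$.

(P2) If $h_P(x)=h_P(x')$ and $f(x)-f(x')\in\operatorname{im}B_W$, then $x=x'$. Indeed, the matrix $\begin{pmatrix}A&B_W\\C_P&0\end{pmatrix}$ is invertible. It remains so when $A$ and $C_P$ are replaced by the averages of $Df$ and $Dh_P$ over the segment from $x'$ to $x$.

Let $x(0)=0$. Choose $z\notin\operatorname{im}B_W$, and use (P1) to find $x'(0)\in z+\operatorname{im}B_W$ with $h_P(x'(0))=h_P(0)$. Given commands $u(l)$ and values $\bar y(l)\in\mathbb R^P$, property (P1) determines two trajectories from these initial states, with attacks supported in $W$, such that
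$$
h_P(x(l))=h_P(x'(l))=\bar y(l),\qquad l\ge1.
$$
By (P2) and induction, $x(l)\ne x'(l)$ for all $l$.

Consider two scenarios, in which the true trajectory is $x$ and $x'$, respectively. In both, the attacker holds $q_1$ actuators including $W$, and injects independent standard Gaussian vectors on $W$. This generates $\bar y$, and with it the other, fictitious trajectory.

In Case 1, the attacker holds $q_2$ sensors including $S$, and reports $y_S=0$ in both scenarios.

In Case 2, it holds $q_2$ sensors including $S$ in the first scenario, and including $S'$ in the second. It knows the previous state, and $q_2\ge n_u-q_1$. By (P1), its readings determine all current commands. It can therefore compute the next state of both trajectories in time to arrange that
$$
y_S=h_S(x'),\qquad y_{S'}=h_{S'}(x).
$$

These attacks satisfy Assumption 2. By induction, the data and the pair $(x,x')$ are the same functions of $\bar y$ and the defender's random seed in both scenarios. Given the seed and $\bar y(1),\dots,\bar y(l)$, the vector $\bar y(l+1)$ has an everywhere positive density in each scenario, by (P1). Hence the two joint laws of the seed and $\bar y(1),\dots,\bar y(k')$ have the same null sets. If $P=\emptyset$, they coincide. An estimate that equals $x(k)$ almost surely in the first scenario therefore equals $x(k)\ne x'(k)$ almost surely in the second. ∎

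Take $f(x)=Ax$, $h_0(x)=Cx$ and $\omega=e^{-|x|^2}$. Theorem 2 then applies to all small $\theta$. Thus, for $q_1<n_u$, the assertion of Theorem 1(a) holds for all choices of $h_0$ and $\omega$ if and only if $n_y\ge n_y^*$.

### C. An Application Example

The examples in [4] have linear sensors, $h(x)=Cx$. In that case a nonlinearity in $f$ can take the place of one in $h$. The dither needs one more step to pass through $f$, so it must stay private one step longer.

**Assumption 3.** *For $k\ge1$, the signals $a_u(k)$ and $a_y(k+1)$ are measurable with respect to $\mathcal F_{k-1}$, $o(k-1)$ and $o(k)$.*

Let $q_1+q_2<\min\{n_u,n_y\}$, and let all minors of $CB$ be nonzero. For sets with $|V|=q_2$ and $|Q|=q_2+1$, there is a nonzero $b\in\operatorname{im}B_Q$ with $C_Vb=0$. For sets with $|W|=q_1$ and $|J|=q_1+1$, there is a nonzero $\psi$ in the row space of $C_J$ with $\psi B_W=0$. Both are unique up to scale. We require that, for these finitely many $b$ and $\psi$,
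$$
s\mapsto\psi\big(f(\xi+sb+e)-f(\xi+sb)\big)\ \text{ is nonconstant for all }\xi\text{ and all }e\ne0.\tag{7}
$$

**Theorem 3.** *Let $h(x)=Cx$, with all minors of $CB$ nonzero, and let $q_1+q_2<\min\{n_u,n_y\}$. Let $f$ be real analytic and satisfy (7), let Assumptions 1–3 hold, and put $T=2n+2$. With probability one, for all $k\ge T$, every $0$-consistent sequence has $z_{T-1}=x(k-1)$.*

*For almost every pair $(B,C)$, the conditions on $CB$ and $f$ hold for all maps*
$$
f(x)=Ax+\sigma\,(\tanh x_1,\dots,\tanh x_n)^\top,\qquad A\in\mathbb R^{n\times n},\quad\sigma\ne0.\tag{8}
$$

***Proof:*** Consider a block of two steps starting at time $t$. Choose $V=W_y(t)$, $Q$, $j$ and $s=u_j(t)$ as in the proof of Theorem 1. Condition on $\mathcal F_t$ and the commands outside $Q$ at time $t$. With $c=C_Vx(t+1)$, the map $u_Q(t)\mapsto(c,s)$ is an affine isomorphism. Hence $x(t+1)=\xi+sb$, where $b$ is one of the vectors above and $\xi$ depends only on $c$.

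Given $\mathcal F_{t+1}$, the readings in $o(t+1)$ have a bounded density. This is clear for the $q_1$ commands. Given those commands, the $q_2$ sensor readings are a surjective affine function of the remaining ones. Thus $(c,s,o(t+1))$ has a bounded joint density, where the index sets carry counting measure. By Assumptions 2 and 3,
$$
\lambda=\big(b,\ x(t),\ \xi,\ a_u(t),\ a_u(t+1),\ a_y(t+1),\ a_y(t+2)\big)
$$
is a function of $(c,o(t+1))$. Therefore (4) holds on the event $\Omega$ that all signals of the block have norm at most $r$.

Put $x_0=x(t)$ and $x_1=\xi+sb$. For $l=1,2$, the errors of a consistent sequence in the block satisfy
$$
\begin{aligned}
e_l&=f(x_{l-1}+e_{l-1})-f(x_{l-1})-Ba_u(t+l-1)+B_{W_l}\alpha_l,\\
C_{J_l}e_l&=a_y(t+l)_{J_l},
\end{aligned}\tag{9}
$$
for some $\alpha_l$ and some sets with $|W_l|=q_1$ and $|J_l|=q_1+1$. With $E=\{|e|\le2r\}$, define a test on $(\lambda,s,e_0,e_2)$, independent of $\varepsilon$, by requiring that (9) have a solution with $1/r\le|e_1|\le2r$.

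This test is thin. Fix $\lambda$ and the index sets. Since $C_{J_l}B_{W_l}$ is injective, we can eliminate $\alpha_l$, as in a UIO. Then $e_1$ is a Lipschitz function of $e_0$, and $e_2$ is a Lipschitz function of $(s,e_1)$. For the row $\psi$ associated with $(W_2,J_2)$, equations (9) say that
$$
\psi\big(f(\xi+sb+e_1)-f(\xi+sb)\big)
$$
equals a constant determined by $\lambda$. By (7) and analyticity, this function is nowhere flat in $s$ on $\{e_1\ne0\}$. By Lemma 2, $s$ is one of countably many smooth functions of $e_1$, which proves thinness.

Now suppose that a consistent sequence has $e_{2n+1}\ne0$, with indices counted from the start of the window. Either $e_1,e_3,\dots,e_{2n+1}$ are all nonzero, or $e_l=0$ and $e_{l+1}\ne0$ for some $l\le2n$. In the first case, apply Lemma 3 to $n+1$ blocks with $X=E$. In the second, apply it to one block with $X=\{0\}$. Both events have probability zero for each $r$. A countable union over $r$ and $k$ proves the first assertion.

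For the second, we show that (8) satisfies (7) whenever
$$
\psi\text{ has no zero entry, and the entries of }b\text{ have distinct nonzero moduli}.\tag{10}
$$
Write $b^i$ for the entries of $b$. The function in (7) is
$$
\psi Ae+\sigma\sum_{i:\,e_i\ne0}\psi_i\big[\tanh(\xi_i+sb^i+e_i)-\tanh(\xi_i+sb^i)\big],
$$
which extends meromorphically to complex $s$. Choose the index $i$ in the sum with the largest $|b^i|$. The term $\tanh(\xi_i+sb^i)$ has a pole at $s=(\mathrm i\pi/2-\xi_i)/b^i$. The other term with index $i$ is finite there, because its argument has real part $e_i\ne0$. All remaining terms are finite, because their arguments have imaginary part of modulus less than $\pi/2$. So the function is nonconstant.

By Cramer's rule, $b$ and $\psi$ can be taken polynomial in $(B,C)$. Thus (10) and the condition on $CB$ fail only on the zero sets of finitely many polynomials. None of these vanishes identically. To see this, start from a pair for which all minors of $CB$ are nonzero, and replace it by $(GB,CG^{-1})$. This preserves $CB$ and changes $b,\psi$ into $Gb,\psi G^{-1}$, which satisfy (10) for almost every $G$. ∎

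**Example 1.** Take (8) with $n=3$, any $A$, and
$$
B=\begin{bmatrix}1&0&1\\1&1&0\\0&1&1\end{bmatrix},\qquad C=\begin{bmatrix}3&2&1\\1&3&2\\2&1&3\end{bmatrix},\qquad CB=\begin{bmatrix}5&3&4\\4&5&3\\3&4&5\end{bmatrix}.
$$
The matrix $B$ is that of [4, Example 2]. The $2\times2$ minors of $CB$ have moduli $1$, $11$ and $13$, and its determinant is $36$.

For $(q_1,q_2)=(1,1)$, the entries of each $b$ have moduli $\{5,3,2\}$, $\{5,4,1\}$ or $\{4,3,1\}$. The rows $\psi$ are the cyclic shifts of $(7,-7,-6)$, $(12,1,-1)$ and $(5,-6,-5)$. For $(q_1,q_2)=(0,2)$, the vectors $b$ are the cyclic shifts of $(1,-5,7)^\top$, and the $\psi$ are the rows of $C$.

Condition (10) holds in both cases. Under Assumptions 1–3, and for every $\sigma\ne0$, eight samples determine the state with a delay of one step. This holds with one actuator and one sensor attacked, and also with two of the three sensors attacked. For $\sigma=0$, the first task is impossible by Proposition 1.

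## III. Isolation of Attacks

As in [4], the state estimate can be substituted into the model. With $B^\dagger$ a left inverse of $B$, set
$$
\begin{aligned}
\hat a_u(k)&=B^\dagger\big(\hat x(k+1)-f(\hat x(k))\big)-u(k),\\
\hat a_y(k)&=y(k)-h(\hat x(k)).
\end{aligned}\tag{11}
$$
In the setting of Theorem 1(a), with probability one, $\hat a_u(k)=a_u(k)$ and $\hat a_y(k)=a_y(k)$ for all $k\ge n+1$. The supports of these vectors are therefore exactly the channels that were altered at time $k$, even if the attacker moves at every step. In the setting of Theorem 3, the same holds for $k\ge2n+1$, with one more step of delay.

For linear plants, [16] uses isolation to switch off compromised actuators. The same scheme now applies to nonlinear plants, without an honest majority of sensors.

**Corollary 1.** *In the setting of Theorem 1(a), let $W_u$ be constant and $\rho_k\to0$. Suppose that the defender can securely disconnect actuators. Suppose also that, for each set $S$ of at most $q_1$ actuators, a Borel feedback $g_S$ makes*
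$$
x^+=f(x)+B_{S^c}\big(g_S(x)+\nu_{S^c}\big)\tag{12}
$$
*input-to-state stable with respect to $\nu$. From time $n+2$ on, permanently disconnect each actuator found to be attacked by (11), and apply the nominal command $g_S(\hat x(k))$ to the others, where $S$ is the disconnected set. Then $x(k)\to0$ with probability one.*

***Proof:*** Disconnecting an actuator $i\in W_u$ has the same effect as the attack $a_{u,i}=-u_i$, which satisfies Assumption 2. Hence Theorem 1 applies to the auxiliary loop in which only disconnections inside $W_u$ take effect. In that loop, almost surely, (11) is exact and no actuator outside $W_u$ is selected. The auxiliary loop therefore coincides almost surely with the actual one.

The set $S$ is nondecreasing, so it is eventually constant. From then on the attack vanishes outside $S$, since otherwise $S$ would grow. The state thus eventually obeys (12), and $\nu(k)\to0$ gives $x(k)\to0$. ∎

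## IV. Conclusion

For $q_1<n_u$ and a dither that stays private for one step on the unattacked channels, (1) is the least number of sensors that guarantees almost sure exact reconstruction for generic nonlinear systems of the form (2). While the attacker holds fewer channels than there are actuators, each attacked channel costs one sensor, and no honest majority is needed. The estimator requires solving the nonconvex feasibility problem (5). We make no claim about its computational cost, and we have not estimated the admissible noise level in Theorem 1(b).

## References

[1] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, 2014.

[2] M. Showkatbakhsh, Y. Shoukry, S. Diggavi, and P. Tabuada, "Securing state estimation under sensor and actuator attacks: Theory and design," arXiv:1904.01869.

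[3] M. S. Chong, H. Sandberg, and J. P. Hespanha, "A secure state estimation algorithm for nonlinear systems under sensor attacks," arXiv:2008.12697.

[4] T. Yang, C. Murguia, C. Lv, D. Nešić, and C. Huang, "On joint reconstruction of state and input-output injection attacks for nonlinear systems," arXiv:2103.04579.

[5] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787.

[6] Y. Mo and B. Sinopoli, "Secure control against replay attacks," *Proc. Allerton Conf.*, 2009.

[7] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, 2017.

[8] T. Chen, A. Cecilia, L. Wang, D. Astolfi, and Z. Liu, "A nonlinear incremental approach for replay attack detection," arXiv:2603.27708.

[9] S. Weerakkody and B. Sinopoli, "A moving target approach for identifying malicious sensors in control systems," arXiv:1609.09043.

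[10] P. Griffioen, S. Weerakkody, and B. Sinopoli, "A moving target defense for securing cyber-physical systems," *IEEE Trans. Autom. Control*, 2021.

[11] R. Cramer, Y. Dodis, S. Fehr, C. Padró, and D. Wichs, "Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors," *Proc. EUROCRYPT*, 2008.

[12] S. Jaggi, M. Langberg, S. Katti, T. Ho, D. Katabi, M. Médard, and M. Effros, "Resilient network coding in the presence of Byzantine adversaries," *IEEE Trans. Inf. Theory*, 2008.

[13] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, 1991.

[14] K. Barański, Y. Gutman, and A. Śpiewak, "A probabilistic Takens theorem," *Nonlinearity*, 2020.

[15] H. Federer, *Geometric Measure Theory*. Springer, 1969.

[16] T. Yang, C. Murguia, M. Kuijper, and D. Nešić, "An unknown input multiobserver approach for estimation and control under adversarial attacks," *IEEE Trans. Control Netw. Syst.*, 2021.
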